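# The Speed Limit of Quasi-Newton Methods with EF21 Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a federated method can converge when its clients run EF21 and its server may do anything with their messages, such as estimate curvature. For compressors with contraction parameter $\alpha$, the answer at high accuracy is $(1-\alpha)^{T/2}$ for the squared gradient norm after $T$ rounds. A Quasi-Newton server attains this exponent on smooth Polyak–Łojasiewicz (PL) problems with Lipschitz Hessian, whatever their condition number. In dimension $d$, no server improves the exponent by more than a factor $1+O_\alpha(\log d/d)$, even on quadratics with condition number close to one.

A server that is given the Hessian of a quadratic attains $(1-\alpha)^T$. Having to learn curvature therefore doubles the number of rounds, however long the run. We also determine the transition between these two cases.

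## 1. INTRODUCTION

Wu, Kamzolov and Takáč [16] combine EF21 with L-BFGS. Their clients send the usual EF21 messages, and their server reuses these messages as secant information. The design is attractive because all the second-order work happens on the server. We study how much any design of this kind can achieve.

### 1.1. Background

A server and $M$ clients solve

$$\min_{x\in\mathbb R^d} f(x):=\tfrac1M\textstyle\sum_{i=1}^M f_i(x).$$

Under the PL condition, with condition number $\kappa$, EF21 reaches $\|\nabla f(x)\|\le\epsilon$ in $O(\kappa\alpha^{-1}\log(1/\epsilon))$ rounds [11]. The rate stated for EF21+L-BFGS does not improve this order. For strongly convex clients, the tight rate of EF21 with a constant stepsize is known [4, 5]. That rate concerns one update rule and leaves other servers open.

### 1.2. Motivation

Curvature ought to remove $\kappa$ from the final rate, leaving only $\alpha$. One might also expect learning the Hessian to be a lower-order cost, since it has finitely many entries. We show that the first expectation is right and the second is wrong.

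Let $T^\star(\epsilon)$ be the worst-case number of rounds that the best server needs to reach $\|\nabla f\|\le\epsilon$. Our main result (Corollary 7) is

$$\frac{4-O_\alpha(\log d/d)}{\log\frac1{1-\alpha}}\le\liminf_{\epsilon\to0}\frac{T^\star(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{T^\star(\epsilon)}{\log(1/\epsilon)}\le\frac4{\log\frac1{1-\alpha}}.\tag{1}$$

The contributions are as follows.

- **A lower bound for all servers** (Theorem 6). It holds in fixed dimension and allows randomization, unlimited computation and arbitrary outputs. There is no span assumption.
- **A matching Quasi-Newton server** (Theorem 4). It works with unchanged, heterogeneous EF21 clients and every contractive compressor.
- **The value of knowing the Hessian** (Theorem 8). If the Hessian of a quadratic is known to accuracy $\epsilon^a$, with $0<a\le1$, the constant $4$ in (1) becomes $4-2a$.
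- **A limit on the broadcast models** (Theorem 9). A known Hessian speeds up the final output, but the sequence of broadcast models remains subject to the slower rate.

Related work is in Appendix A, formal statements are in Appendix B, and proofs are in Appendix C.

## 2. A Quasi-Newton server for EF21 clients

### 2.1. Compressors

For $0<\alpha<1$, a random map $\mathcal C$ belongs to $\mathbb B(\alpha)$ if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for all $v$. Throughout,

$$q=\sqrt{1-\alpha},\qquad \ell=\log(1/q).$$

The right side of (1) equals $2/\ell$. Our lower bound applies to the following two compressors, both with $\mathcal C(0)=0$.

*Ball compressor.* Draw $c=\mathcal C(v)$ with density proportional to $\|c\|^{-d}$ on the ball $\|c-v\|\le q\|v\|$. The contraction inequality holds for every draw.

*Rotated sign compressor.* Draw a uniformly random orthogonal matrix $U$. Round $\|Uv\|_1/d$ down to a point $\tau$ of a geometric grid with ratio $e^{1/10}$ and uniformly random logarithmic offset. Return $\tau U^\top\operatorname{sign}(Uv)$. This is the one-bit scheme DRIVE [15] with a rounded scale. With shared randomness, a message consists of $d$ bits and one integer.

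### 2.2. Review of EF21

The point $x^0$ is given, and $g_i^{-1}=0$. In round $t=0,1,\dots,T$ the server broadcasts $x^t$, and client $i$ sends $c_i^t$ and updates its memory:

$$c_i^t=\mathcal C(\nabla f_i(x^t)-g_i^{t-1}),\qquad g_i^t=g_i^{t-1}+c_i^t.\tag{2}$$

Put $g^t=\frac1M\sum_i g_i^t$. Round $0$ is the usual initialization and is not counted. The compressor's randomness is drawn afresh after each broadcast. It need not be independent across clients.

A **server** is any measurable, possibly randomized, rule that chooses each $x^t$ from the earlier messages and returns a point $\hat x$ after round $T$. It receives no other information about the instance. In particular, it receives no function values.

### 2.3. Specification of the algorithm

Write $\mathrm{Hold}_N(x)$ for the operation that broadcasts the same point $x$ for $N$ rounds and returns the last $g^t$. Holding makes differences of EF21 estimates into accurate secant pairs. The parameters below are set in Theorem 4.

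**Algorithm 1: EF21 with held secant pairs**

1. Run $T_0$ rounds with $x^{t+1}=x^t-\gamma g^t$. Set $z^0=x^{T_0}$ and $h^0=g^{T_0}$.
2. For $j=1,\dots,d$, set $s^j=r_0e_j$ and $y^j=\mathrm{Hold}_N(z^0+s^j)-h^0$. Let $B$ solve the secant equations $Bs^j=y^j$.
3. For $k=0,\dots,J-1$, set
$$p^k\in\arg\min_{\|p\|\le r_k}\|h^k+Bp\|,\qquad z^{k+1}=z^k+p^k,\qquad h^{k+1}=\mathrm{Hold}_N(z^{k+1}).$$
4. Return $\hat x=z^J$.

Here is the intuition for the factor $2$ in $2/\ell$. Suppose a step shrinks the gradient by a factor $\eta$. The memory still holds the old gradient, so it takes $\log(1/\eta)/\ell$ rounds for its error to fall to the size of the new one. It takes as many again to reach the relative accuracy $\eta$ needed for the next step. The lower bound shows that no other schedule avoids this double payment.

## 3. An example: one bit per coordinate

The rotated sign compressor belongs to $\mathbb B(0.63)$ by Lemma 13. Take one client, a strongly convex quadratic and $d=1000$. The table gives proved bounds on the number of rounds per binary digit of accuracy, $T/\log_2(1/\epsilon)$, as $\epsilon\to0$.

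| Server | Rounds per digit | Source |
|---|---|---|
| Hessian known: hold at $x^0$, then take one Newton step | at most $1.40$ | Lemma 10 |
| Hessian unknown: any server, worst case | at least $1.97$ | Theorem 6 |
| Hessian unknown: Algorithm 1 | at most $2.79$ | Theorem 4 |

The second row holds even if the Hessian is known to lie within a fixed distance $\rho>0$ of the identity, however small.

The loss comes from the memory in (2). On these same instances, the memoryless step $x^+=x-\mathcal C(\nabla f(x))$ contracts the root mean square gradient by $\rho+(1+\rho)q$. For small $\rho$ it therefore beats every server that works through an EF21 client.

## 4. CONCLUSIONS

Curvature estimated on the server removes the condition number from the leading term of the complexity of EF21. The best remaining exponent is half that of the compressor, up to an error that vanishes as the dimension grows.

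The result concerns high accuracy. The leading term of our upper bound dominates only when $\log(1/\epsilon)$ is large compared with $d+\kappa$, and Algorithm 1 stores a full matrix. The lower bound limits every guarantee that covers the class $\mathbb B(\alpha)$, but it does not hold for each member of that class. For instance, Top-$K$ in exact arithmetic reveals an exact gradient after $\lceil d/K\rceil$ held rounds. The optimal exponent for Top-$K$ with rounded values remains open here.

## References

[1] F. Alimisis, P. Davies, D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. arXiv:2102.07214, 2021.

[2] S. Axler, P. Bourdon, W. Ramey. *Harmonic Function Theory*. Springer, 2nd edition, 2001.

[3] A. S. Berahas, M. Jahani, P. Richtárik, M. Takáč. Quasi-Newton methods for machine learning: forget the past, just sample. *Optimization Methods and Software*, 37(5), 2022.

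[4] D. Berg Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

[5] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[6] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

[7] R. Islamov, X. Qian, P. Richtárik. Distributed second order methods with fast rates and compressed communication. arXiv:2102.07158, 2021.

[8] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[9] J. H. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[10] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. arXiv:2002.02508, 2020.

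[11] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[12] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19, 1967.

[13] S. Soori, K. Mishchenko, A. Mokhtari, M. M. Dehnavi, M. Gürbüzbalaban. DAve-QN: A distributed averaged quasi-Newton method with local superlinear convergence rate. arXiv:1906.00506, 2019.

[14] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3, 1987.

[15] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

[16] Y. Wu, D. Kamzolov, M. Takáč. Quasi-Newton methods for federated learning with error feedback. *OPT Workshop*, 2025.

[17] N. Yamashita, M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, 15, 2001.

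## Appendix A. Related Work

### A.1. Error Feedback and Lower Bounds

The closest results are those of Berg Thomsen, Taylor and Dieuleveut [4, 5]. They find the optimal constant stepsize of EF21 and its tight contraction factor within a class of Lyapunov functions. That factor, which applies to squared norms, tends to $q$ as $\kappa\to1$ and to $1$ as $\kappa\to\infty$. They also show that compressed gradient descent is faster for one client. As [5] stresses, these are statements about specific methods. We show that the factor $q$ is asymptotically attainable for every $\kappa$, and that it is a barrier for all servers.

He et al. [6] prove an $\Omega(\alpha^{-1}\sqrt\kappa\log(1/\epsilon))$ bound for zero-respecting methods in unrestricted dimension. This is consistent with (1), where $d$ is fixed before $\epsilon\to0$. Holding is their multi-step compression, carried out through the EF21 recursion.

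Counting and volume arguments give communication lower bounds in [9, 10, 14]. Counting possible minimizers accounts for only half of (1). Our new ingredient is Lemma 15, which charges the server both for information gained and for moving the client's memory toward zero.

### A.2. Quasi-Newton Methods

Distributed methods with fast local rates usually ask clients for more than (2), such as compressed second-order information [1, 7] or uncompressed vectors [13]. Keeping the EF21 clients and extracting secant pairs on the server is the idea of [16].

The components of Algorithm 1 are known. Sampled secant pairs appear in [3], reuse of one matrix over many steps in [12], and least-squares steps under an error bound in [17]. What is new is that their combination attains the optimal leading constant.

## Appendix B. Theory

**Assumption 1** *Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1M\sum_iL_i^2\le\tilde L^2$.*

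**Assumption 2** *The function $f$ attains its minimum $f^\star$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$, where $0<\mu\le\tilde L$.*

**Assumption 3** *The Hessian $\nabla^2f$ is $H$-Lipschitz in operator norm, with $H>0$.*

Put $\kappa=\tilde L/\mu$. Let $D>0$ be a known bound with

$$D^2\ge2\tilde L(f(x^0)-f^\star)+\tfrac1M\textstyle\sum_i\|\nabla f_i(x^0)\|^2.$$

**Theorem 4** *Let Assumptions 1–3 hold, and let $\mathcal C\in\mathbb B(\alpha)$, $\epsilon>0$, $\delta\in(0,1)$ and $\eta\in(0,\frac12]$. Set*

$$\xi=\frac\eta{12\sqrt d},\qquad r_k=\frac{\xi\mu\eta^k}H,\qquad J=\max\Big\{1,\Big\lceil\frac{\log(\mu r_0/\epsilon)}{\log(1/\eta)}\Big\rceil\Big\},\qquad\psi=\sqrt{\frac\delta{d+J+1}},$$

$$\gamma=\frac{1-q}{2\tilde L},\qquad T_0=\Big\lceil\frac{4\kappa}{1-q}\log_+\frac D{\psi\xi\mu r_0}\Big\rceil,\qquad N=\Big\lceil\frac1\ell\log\frac{3\kappa}{\psi\xi\eta}\Big\rceil.$$

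*Algorithm 1 uses $T=T_0+(d+J)N$ rounds, and $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $1-\delta$. For a suitable $\eta=\eta(\epsilon)$ and all other data fixed,*

$$T=\frac2\ell\log\frac1\epsilon+O\Big(\sqrt{\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon}\Big).$$

For the lower bound, let $d\ge3$. Let $\sigma$ be the uniform probability measure on the unit sphere. Define a scale-invariant measure $\lambda$ on $\mathbb R^d\setminus\{0\}$ by

$$\int\phi\,d\lambda=\int_0^\infty\!\!\int\phi(r\theta)\,\sigma(d\theta)\,\frac{dr}r.$$

**Definition 5** *An isotropic compressor with parameters $\Gamma>0$ and $\chi\ge1$ has a $\sigma$-finite message space $(\Omega,\nu)$. Each message $\omega$ measurably determines an output $c(\omega)\ne0$ and a convex cell $W(\omega)\subset\mathbb R^d\setminus\{0\}$. For each $v\neq0$, the restriction of $\nu$ to $\{\omega:v\in W(\omega)\}$ is a probability measure. On input $v$, the message is drawn from this measure and shown to the server. We require:*

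- *(C1) The image of $\nu$ under $c$ is $\Gamma\lambda$.*
- *(C2) If $v\in W(\omega)$, then $\|v\|/\chi\le\|c(\omega)\|\le2\|v\|$.*
- *(C3) For $v\neq0$ and $u>0$, the drawn cell contains the closed ball of radius $u\|v\|$ about $v$ with probability at least $1-\chi u$.*

*For such a compressor, put $\Lambda=\Gamma\big(d/2+\log(8d^2\chi)\big)$.*

By Lemmas 12 and 13, both compressors of Section 2.1 are isotropic. The ball compressor has $\log\Lambda=d\ell+O_\alpha(\log d)$. The rotated sign compressor has $\log_2\Lambda=d+O(\log d)$.

The hard instances have $M=1$, $x^0=0$ and $f(x)=\frac12x^\top Ax-b^\top x$, where $(A,b)$ belongs to

$$\mathcal Q_\rho=\{(A,b):A=A^\top,\ \|A-I\|_F\le\rho,\ \|b-2e_1\|\le1\},\qquad 0\le\rho\le\tfrac12.$$

**Theorem 6** *Let $0<\rho\le\frac12$ and draw $(A,b)$ uniformly from $\mathcal Q_\rho$. For every isotropic compressor, every server using $T$ rounds, and every $1\le R<\epsilon^{-1/2}$,*

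$$\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\le\frac{d+1+(T+1)\chi}R+T\Lambda^{T+1}\Big(\frac{12\sqrt d\,\chi R^2\epsilon^2}\rho\Big)^{d-2}.\tag{3}$$

*In particular, for a fixed dimension and compressor, this probability tends to zero as $\epsilon\to0$ whenever*

$$T\le\frac{d-2}{\log\Lambda}\Big(\log\frac\rho{\epsilon^2}-6\log\log\frac1\epsilon\Big).\tag{4}$$

*Here $\rho$ may depend on $\epsilon$.*

The appearance of $\epsilon^2$ in (4) is the factor two.

**Corollary 7** *Fix $d\ge3$, $M$, $\alpha$, $\tilde L>\mu$, $H$ and $D$. Let $T^\star(\epsilon)$ be the least $T$ for which some server achieves $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $\frac12$ for all problems with these parameters and all compressors in $\mathbb B(\alpha)$. Then (1) holds.*

**Theorem 8** *Fix $a\in(0,1]$ and restrict the problems to $\mathcal Q_\rho$ with $\rho=\epsilon^a$. Then (1) holds with $4-2a$ in place of $4$ on both sides.*

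Thus prior knowledge of the Hessian changes the leading term only if its number of correct digits is proportional to the number requested in the solution.

**Theorem 9** *Use the ball compressor and put $\gamma_0=\Lambda^{-1/(2d-4)}$, so that $\gamma_0\to\sqrt q$ as $d\to\infty$. Suppose $d$ is large enough that $\gamma_0>q$. Let $A=I$ and draw $b$ uniformly from the ball $\|b-2e_1\|\le1$. For every server that runs indefinitely,*

$$\limsup_{t\to\infty}\|\nabla f(x^t)\|^{1/t}\ge\gamma_0\quad\text{almost surely}.$$

## Appendix C. Notations, Lemmas and Proofs

### C.1. The upper bound

Put $G^t=\frac1M\sum_i\|g_i^t-\nabla f_i(x^t)\|^2$ and $\mathcal E^t=(\mathbb EG^t)^{1/2}$. By Jensen's inequality, $\|g^t-\nabla f(x^t)\|^2\le G^t$.

**Lemma 10** *If $N\geq1$ and $x^{t+1}=\dots=x^{t+N}$, then*

$$\mathcal E^{t+N}\le q^N\big(\mathcal E^t+\tilde L\,(\mathbb E\|x^{t+1}-x^t\|^2)^{1/2}\big).$$

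**Proof** Contraction gives $\mathbb EG^{t+1}\le q^2\,\mathbb E\frac1M\sum_i\|g_i^t-\nabla f_i(x^{t+1})\|^2$. Minkowski's inequality and Assumption 1 give the case $N=1$. Each further round has zero displacement and contributes another factor $q$. ∎

**Lemma 11** *Under Assumptions 1 and 2:*

*(a) every $x$ is within distance $\|\nabla f(x)\|/\mu$ of a minimizer;*

*(b) EF21 with $\gamma=(1-q)/(2\tilde L)$ satisfies $\mathbb E[\|\nabla f(x^t)\|^2+G^t]\le(1-\frac{1-q}{2\kappa})^tD^2$.*

**Proof** (a) The PL condition implies $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ [8, Appendix A]. Combine this with Assumption 2.

(b) Let $L\le\tilde L$ be the smoothness constant of $f$, and put $\Psi^t=f(x^t)-f^\star+\frac\gamma{1-q}G^t$. Theorem 2 of [11] states that $\mathbb E\Psi^t\le(1-\gamma\mu)^t\,\mathbb E\Psi^0$ whenever

$$0<\gamma\le\min\Big\{\Big(L+\tilde L\frac{\sqrt2\,q}{1-q}\Big)^{-1},\frac{1-q}{2\mu}\Big\}.$$

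Our stepsize qualifies. Smoothness gives $\|\nabla f(x^t)\|^2+G^t\le2\tilde L\Psi^t$, and $2\tilde L\,\mathbb E\Psi^0\le D^2$. ∎

**Proof of Theorem 4** Put $\zeta_k=\xi\mu r_k$.

*Accuracy of the estimates.* By Lemma 11(b),

$$\mathbb E[\|\nabla f(z^0)\|^2+G^{T_0}]\le\psi^2\zeta_0^2.$$

Suppose a hold begins with $\mathcal E\le\psi\zeta_k$ and with a move of length at most $2r_k$. Since $\psi\zeta_k\le\tilde Lr_k$, Lemma 10 shows that it ends with

$$\mathcal E\le3q^N\tilde Lr_k\le\psi\zeta_{k+1}.$$

This applies with $k=0$ to the $d$ holds of step 2, and with index $k$ to the hold at $z^{k+1}$. The bounds on the moves hold on every sample path.

By Markov's inequality and a union bound, the following hold together with probability at least $1-(d+J+1)\psi^2=1-\delta$:

- $\|\nabla f(z^0)\|\le\zeta_0\le\mu r_0$;
- each hold in step 2 returns its gradient with error at most $\zeta_0$;
- $\|h^k-\nabla f(z^k)\|\le\zeta_k$ for $0\le k\le J$.

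We work on this event.

*Accuracy of the model.* Each column of $B-\nabla^2f(z^0)$ has norm at most $Hr_0/2+2\zeta_0/r_0=\frac52\xi\mu$. Therefore

$$\|B-\nabla^2f(x)\|\le\tfrac52\sqrt d\,\xi\mu+2Hr_0\le\tfrac92\sqrt d\,\xi\mu\qquad\text{if }\|x-z^0\|\le2r_0.$$

This region contains every $z^k+p$ with $\|p\|\le r_k$, because $\sum_kr_k\le2r_0$. For all such $p$,

$$\|\nabla f(z^k+p)-h^k-Bp\|\le\zeta_k+\tfrac92\sqrt d\,\xi\mu r_k\le\tfrac12\mu r_{k+1}.\tag{5}$$

*Contraction.* Suppose $\|\nabla f(z^k)\|\le\mu r_k$. By Lemma 11(a), some $p$ with $\|p\|\le r_k$ has $\nabla f(z^k+p)=0$. By (5) and the minimality of $p^k$, we get $\|h^k+Bp^k\|\le\frac12\mu r_{k+1}$. Applying (5) to $p^k$ gives $\|\nabla f(z^{k+1})\|\le\mu r_{k+1}$. By induction, $\|\nabla f(z^J)\|\le\mu r_J\le\epsilon$.

*Number of rounds.* Put $X=\log(1/\epsilon)$ and choose $\log(1/\eta)=\sqrt{X\log X}$. Then

$$J=\frac X{\log(1/\eta)}+O(1),\qquad \ell N=2\log(1/\eta)+O(\log X),\qquad T_0+dN=O(\sqrt{X\log X}).$$

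Hence $T=2X/\ell+O(\sqrt{X\log X})$. ∎

### C.2. The two compressors

We use two classical identities [2], the normalization of the Poisson kernel and the spherical mean of the Newtonian kernel:

$$\int\|v+r\theta\|^{-d}\sigma(d\theta)=\frac1{1-r^2}\qquad(\|v\|=1,\ 0\le r<1),\tag{6}$$

$$\int\|g+r\theta\|^{2-d}\sigma(d\theta)=\max\{\|g\|,r\}^{2-d}\le\|g\|^{2-d}\qquad(r>0).\tag{7}$$

**Lemma 12** *The ball compressor is isotropic, with $\alpha dq^{-d}\le\Gamma\le dq^{-d}$ and $\chi=2d/(q\alpha)$.*

**Proof** By invariance, $Z=\lambda\{c:\|c-v\|\le q\|v\|\}$ is the same for all $v\neq0$. Polar coordinates about a unit vector $v$, together with (6), give

$$Z=\int_0^q\frac{r^{d-1}}{1-r^2}\,dr\in\Big[\frac{q^d}d,\frac{q^d}{\alpha d}\Big].$$

Take $\omega=c$, $\nu=\lambda/Z$ and

$$W(c)=\{v:\|c-v\|\le q\|v\|\}=\{v:\alpha\|v\|^2-2\langle c,v\rangle+\|c\|^2\le0\}.$$

This cell is a ball, so it is convex. Condition (C1) holds with $\Gamma=1/Z$. Condition (C2) follows from $1-q\ge\alpha/2$ and $1+q\le2$.

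For (C3), the relative error $r=\|c-v\|/\|v\|$ has density $r^{d-1}/((1-r^2)Z)\le d/(q\alpha)$ on $[0,q]$. So $r\le q-2u$ with probability at least $1-\chi u$. In that case, $\|v'-v\|\le u\|v\|$ implies

$$\|c-v'\|\le(q-u)\|v\|\le q\|v'\|.\qquad∎$$

**Lemma 13** *The rotated sign compressor belongs to $\mathbb B(0.63)$. It is isotropic, with $\Gamma=10\cdot2^d$ and $\chi=d^{3/2}+40\sqrt d$.*

**Proof** Take $\omega=(U,\varsigma,\tau)$ with $\varsigma\in\{\pm1\}^d$. The value $\tau$ determines the grid offset, so $\omega$ includes all the shared randomness. Let $\nu$ be the product of Haar probability measure, counting measure and $10\,d\tau/\tau$. Put $c(\omega)=\tau U^\top\varsigma$ and, with $\operatorname{sign}0=1$,

$$W(\omega)=\{v:\operatorname{sign}(Uv)=\varsigma,\ \tau\le\langle\varsigma,Uv\rangle/d<e^{1/10}\tau\}.$$

This cell is convex. Given $v$ and $U$, the variable $\log\tau$ is uniform on an interval of length $1/10$, as Definition 5 requires.

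For each $\varsigma$, the direction of $U^\top\varsigma$ is uniform, which gives (C1). Condition (C2) follows from $\|c\|=\tau\sqrt d$ and $\|v\|\le\|Uv\|_1\le\sqrt d\|v\|$.

For (C3), assume $\|v\|=1$ and $\chi u<1$. Each coordinate of $Uv$ has density at most $\sqrt{d/(2\pi)}$. So the probability that some perturbation of norm at most $u$ changes a sign is at most $d^{3/2}u$. Any such perturbation changes $\log\langle\varsigma,Uv\rangle$ by at most $2\sqrt d\,u$. The probability that this can violate the constraint involving $\tau$ is at most $40\sqrt d\,u$.

Finally, put $\vartheta=\tau d/\|Uv\|_1\in(e^{-1/10},1]$. Then

$$\|c-v\|^2=\|v\|^2-\big(1-(1-\vartheta)^2\big)\|Uv\|_1^2/d.$$

Writing a standard Gaussian vector as its norm times an independent direction gives $\mathbb E\|Uv\|_1^2=(1+2(d-1)/\pi)\|v\|^2$. The contraction parameter is therefore at least $0.99\cdot2/\pi>0.63$. ∎

### C.3. Information and memory

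The norm of a message could reveal a lot if it were spread over many scales. The next lemma rules this out.

**Lemma 14** *Let $w$ be uniform on a bounded convex set $\mathcal K\subset\mathbb R^n$ of positive volume. Let $v$ be an affine map with $\Delta=\sup_{\mathcal K}\|v\|>0$. Then $\mathbb P(\|v(w)\|\le u\Delta)\le4nu$ for all $u>0$.*

**Proof** We may assume that $\mathcal K$ is closed and $u\le\frac12$. Choose $w_0\in\mathcal K$ with $\|v(w_0)\|=\Delta$, and put $\varphi(w)=\langle v(w_0),v(w)\rangle/\Delta^2$. Then $\varphi(w_0)=1$, and the event in question implies $|\varphi(w)|\le u$. If $\varphi$ is constant, the event is empty.

Otherwise, let $F$ be the density of $\varphi(w)$, which is proportional to the volume of the sections of $\mathcal K$. Shrinking a section toward $w_0$ gives

$$F(s')\ge F(s)\Big(\frac{1-s'}{1-s}\Big)^{n-1}\qquad(s\le s'<1).$$

Integrating in $s'$ yields $1\ge F(s)(1-s)/n$. Thus $F\le2n$ on $[-u,u]$. ∎

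Now fix an isotropic compressor. Condition on the server's internal randomness, so that the server is deterministic. Let $w=(A,b)$ have the uniform law $\Pi$ on $\mathcal Q_\rho$. When $\rho=0$, identify $w$ with $b$. In either case the parameter space has dimension at most $d(d+3)/2\le d^2$.

Let $\mathcal F_t$ be generated by the messages $\omega^0,\dots,\omega^t$. The vector compressed in round $t$ is

$$v^t(w)=Ax^t-b-g^{t-1}.$$

Given $\mathcal F_{t-1}$, this is a known surjective affine function of $w$. The instances consistent with the messages form the convex sets

$$\mathcal K_{-1}=\mathcal Q_\rho,\qquad\mathcal K_t=\{w\in\mathcal K_{t-1}:v^t(w)\in W(\omega^t)\}.$$

Put $V_t=\Pi(\mathcal K_t)$.

We claim that, given $\mathcal F_t$, the instance $w$ is uniform on $\mathcal K_t$. Assume this for $t-1$. Then $v^t\ne0$ almost surely, and $(w,\omega^t)$ has conditional density

$$\mathbf 1\{w\in\mathcal K_{t-1},\ v^t(w)\in W(\omega)\}/V_{t-1}$$

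with respect to $\Pi\otimes\nu$. This proves the claim for $t$. It also shows that $\omega^t$ has conditional $\nu$-density

$$P_t(\omega)=\mathbb P(v^t\in W(\omega)\mid\mathcal F_{t-1}),\qquad\text{and}\qquad V_t=P_t(\omega^t)V_{t-1}>0\ \text{ a.s.}\tag{8}$$

**Lemma 15** *Put $\beta=1-2/d$. For every server and all $0\le s\le t$,*

$$\mathbb E\big[V_t^{-\beta}\|g^s\|^{2-d}\big]\le\chi^{d-2}\Lambda^{t+1}.$$

For $s=t$ the integrand is $(V_t^{1/d}\|g^t\|)^{-(d-2)}$. So the product of the server's uncertainty $V_t^{1/d}$ and the size of the memory cannot decay faster than $\Lambda^{-t/(d-2)}$, which is about $q^t$ for the ball compressor.

**Proof** Condition on $\mathcal F_{t-1}$ and let $\Delta=\sup_{\mathcal K_{t-1}}\|v^t\|$. If $\|c(\omega)\|=r$ and $v\in W(\omega)$, then $r/2\le\|v\|\le\chi r$ by (C2). Lemma 14 gives

$$P_t(\omega)\le\bar P(r):=\min\{1,4d^2\chi r/\Delta\}\,\mathbf 1\{r\le2\Delta\}.$$

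Direct integration shows that, whatever the value of $\Delta$,

$$\int_0^\infty\bar P(r)^{2/d}\,\frac{dr}r=\frac d2+\log(8d^2\chi)=\frac\Lambda\Gamma.$$

In particular $\Lambda>\Gamma\int\bar P(r)\,dr/r\ge\int P_t\,d\nu=1$.

For any $\phi\ge0$, (8) and (C1) now give

$$\begin{aligned}
\mathbb E[V_t^{-\beta}\phi(c^t)\mid\mathcal F_{t-1}]&=V_{t-1}^{-\beta}\int P_t(\omega)^{2/d}\phi(c(\omega))\,\nu(d\omega)\\
&\le V_{t-1}^{-\beta}\,\Gamma\int_0^\infty\bar P(r)^{2/d}\int\phi(r\theta)\,\sigma(d\theta)\,\frac{dr}r\\
&\le\Lambda V_{t-1}^{-\beta}\,\sup_{r>0}\int\phi(r\theta)\,\sigma(d\theta).
\end{aligned}$$

Take first $\phi=1$, and then $\phi(c)=\|g^{t-1}+c\|^{2-d}$. Using $g^t=g^{t-1}+c^t$ and (7), we obtain

$$\mathbb E[V_t^{-\beta}\mid\mathcal F_{t-1}]\le\Lambda V_{t-1}^{-\beta},\tag{9}$$

$$\mathbb E[V_t^{-\beta}\|g^t\|^{2-d}\mid\mathcal F_{t-1}]\le\Lambda V_{t-1}^{-\beta}\|g^{t-1}\|^{2-d}.\tag{10}$$

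Apply (9) in rounds $t,\dots,s+1$ and (10) in rounds $s,\dots,1$. In round $0$, (C2) gives $\|g^0\|\ge\|b\|/\chi\ge1/\chi$, and (9) gives $\mathbb EV_0^{-\beta}\le\Lambda$. ∎

**Lemma 16** *Let $A$ be the matrix part of a uniform element of $\mathcal Q_\rho$, with $0<\rho\le\frac12$. For all vectors $y$ and $g\neq0$, and all $u>0$,*

$$\mathbb P(\|Ay-g\|\le u)\le\Big(\frac{6\sqrt d\,u}{\rho\|g\|}\Big)^d.$$

**Proof** If $\|g\|<2u$, the bound exceeds one. Otherwise, since $\|A\|\le\frac32$, the event is empty unless $\|y\|\ge\|g\|/3$. The law of $A$ is invariant under orthogonal conjugation, so we may take $y=\|y\|e_1$.

The matrix $A-I$ is uniform in a Euclidean ball of radius $\rho$ and dimension $m=d(d+1)/2$. The event confines the $d$ orthonormal coordinates $(A_{11},\sqrt2A_{21},\dots,\sqrt2A_{d1})$ to a ball of radius $\sqrt2u/\|y\|$. Writing $\mathsf v_k$ for the volume of the unit ball of $\mathbb R^k$, its probability is at most

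$$\Big(\frac{\sqrt2\,u}{\rho\|y\|}\Big)^d\,\frac{\mathsf v_d\mathsf v_{m-d}}{\mathsf v_m}.$$

The unit ball of $\mathbb R^m$ contains the product of a $d$-ball of radius $\sqrt{d/m}$ and an $(m-d)$-ball of radius $\sqrt{1-d/m}$. Hence $\mathsf v_d\mathsf v_{m-d}/\mathsf v_m\le(em/d)^{d/2}$. Since $2em/d=e(d+1)\le4d$ and $\|y\|\ge\|g\|/3$, the claim follows. ∎

### C.4. The lower bound

**Proof of Theorem 6** We first show that a successful server must, at some time, make the compressed vector nearly as small as $\epsilon$. It then knows two points near the graph of $\nabla f$, namely $(\hat x,0)$ and $(x^t,g^{t-1})$. If $g^{t-1}$ is large, the second point is extra information about $A$. If it is small, the memory has been moved close to zero. Lemma 15 charges for either outcome.

Define the events

$$S=\{\|A\hat x-b\|\le\epsilon\},\qquad E_t=\{\|v^t\|\le R^2\epsilon\},\qquad E=\textstyle\bigcup_{t=0}^TE_t.$$

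The event $E_0$ is empty, since $\|v^0\|=\|b\|\ge1>R^2\epsilon$.

*Step 1: success outside $E$.* Let $Y$ be the event that $(A,b')\in\mathcal K_T$ for all $b'$ with $\|b'-b\|\le R\epsilon$.

For a fixed transcript, replacing $b$ by $b'$ translates every $v^t$ by $b-b'$. Outside $E$ we have $R\epsilon<\|v^t\|/R$ for all $t$. So on $E^c\cap Y^c$, at least one of the following occurs:

- The point $b$ lies within $R\epsilon$ of the boundary of its unit ball. This has probability at most $dR\epsilon\le d/R$.
- Some cell $W(\omega^t)$ fails to contain the ball of radius $\|v^t\|/R$ about $v^t$. By (C3), this has probability at most $(T+1)\chi/R$.

Next condition on $\mathcal F_T$ and $A$. Then $b$ is uniform on the fibre of $\mathcal K_T$ over $A$. If any point of this fibre satisfies $Y$, the fibre contains a ball of radius $R\epsilon$. The event $S$ confines $b$ to a ball of radius $\epsilon$. Hence $\mathbb P(S\cap Y)\le R^{-d}\le1/R$, and

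$$\mathbb P(S\cap E^c)\le\frac{d+1+(T+1)\chi}R.\tag{11}$$

*Step 2: success on $E_t$.* Fix $1\le t\le T$ and condition on $\mathcal F_T$. This fixes $\hat x$, $x^t$ and $g^{t-1}$. By Lemma 15, $g^{t-1}\ne0$ almost surely. The event $S\cap E_t$ places $w$ in the set

$$\mathcal Z_t=\{(A,b):\|A\hat x-b\|\le\epsilon,\ \|A(x^t-\hat x)-g^{t-1}\|\le2R^2\epsilon\}.$$

Under $\Pi$, the first constraint has probability at most $\epsilon^d$ for each $A$. The second involves only $A$, so Lemma 16 gives

$$\Pi(\mathcal Z_t)\le\Big(\frac{12\sqrt d\,R^2\epsilon^2}{\rho\|g^{t-1}\|}\Big)^d.$$

Since $w$ is conditionally uniform on $\mathcal K_T$,

$$\mathbb P(S\cap E_t\mid\mathcal F_T)\le\min\Big\{1,\frac{\Pi(\mathcal Z_t)}{V_T}\Big\}\le\Big(\frac{\Pi(\mathcal Z_t)}{V_T}\Big)^\beta\le\Big(\frac{12\sqrt d\,R^2\epsilon^2}\rho\Big)^{d-2}V_T^{-\beta}\|g^{t-1}\|^{2-d}.$$

Take expectations, apply Lemma 15, sum over $t$ and add (11). This proves (3).

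For the last assertion, put $X=\log(1/\epsilon)$ and $R=X^2$. Under (4), we have $T=O(X)$ and $\Lambda^T\le(\rho\epsilon^{-2}X^{-6})^{d-2}$. The two terms of (3) are then $O(1/X)$ and $O(X^{1-2(d-2)})$. Both tend to zero. ∎

**Proof of Corollary 7** Theorem 4 gives the upper bound.

For the lower bound, fix $\rho\in(0,\frac12]$ with $(1+\rho)/(1-\rho)\le\kappa$. For an instance $f$ from $\mathcal Q_\rho$, give every client the function

$$x\mapsto\frac{\mu s^2}{1-\rho}\,f\Big(\frac{x-x^0}s\Big).$$

Assumptions 1–3 hold, and a small fixed $s>0$ ensures the bound $D$. Let all clients use the ball compressor with the same randomness, so that their messages coincide. This compressor commutes in law with positive scaling. The problem thus reduces to Theorem 6, with $\epsilon$ multiplied by a constant. By Lemma 12,

$$\liminf_{\epsilon\to0}\frac{T^\star(\epsilon)}{\log(1/\epsilon)}\ge\frac{2(d-2)}{\log\Lambda}=\frac2\ell\big(1-O_\alpha(\log d/d)\big).\qquad∎$$

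If the clients must use independent randomness, give $M$ times the hard function to one client and the zero function to the others. The same conclusion follows whenever $\kappa>\sqrt M$.

### C.5. Prior knowledge of the Hessian

**Proof of Theorem 8** The lower bound is (4) for the ball compressor, since $\log(\rho/\epsilon^2)=(2-a)\log(1/\epsilon)$.

For the upper bound, take $\epsilon$ small and put

$$\bar\epsilon=\frac\epsilon{\log(1/\epsilon)},\qquad J=\Big\lceil\frac{\log(1/\bar\epsilon)}{\log(1/\rho)}\Big\rceil,\qquad\epsilon_k=\min\{1,\bar\epsilon\rho^{k-J}\}\quad(-1\le k\le J).$$

Then $J$ stays bounded as $\epsilon\to0$. Moreover, $\epsilon_{-1}=\epsilon_0=1$, $\epsilon_{J-1}=\bar\epsilon/\rho$, $\epsilon_J=\bar\epsilon$, and $\rho\epsilon_k\le\epsilon_{k+1}\le\epsilon_k$.

Start at $z^0=0$. For $k=0,\dots,J-1$, set

$$N_k=\Big\lceil\frac1\ell\log\frac{\epsilon_{k-1}}{\epsilon_{k+1}}\Big\rceil,\qquad h^k=\mathrm{Hold}_{N_k}(z^k),\qquad z^{k+1}=z^k-h^k.$$

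The logarithms telescope, so the number of rounds is at most

$$\frac1\ell\log\frac\rho{\bar\epsilon^2}+J=\frac{2-a+o(1)}\ell\log\frac1\epsilon.$$

Let $m_k$ and $n_k$ be the root mean square norms of $\nabla f(z^k)$ and $h^k-\nabla f(z^k)$. Then $m_0\le3$ and $n_0\le3\epsilon_1$. We have

$$\nabla f(z^{k+1})=(I-A)\nabla f(z^k)-A(h^k-\nabla f(z^k)).$$

Together with $\|A\|\le2$ and Lemma 10, this gives

$$m_{k+1}\le\rho m_k+2n_k,\qquad n_{k+1}\le\frac{\epsilon_{k+2}}{\epsilon_k}\big(n_k+2(m_k+n_k)\big).$$

By induction, $m_k\le3\cdot5^k\epsilon_k$ for $k\le J$, and $n_k\le3\cdot5^k\epsilon_{k+1}$ for $k<J$. Thus $m_J=o(\epsilon)$. By Markov's inequality, the output $z^J$ succeeds with probability tending to one. ∎

**Proof of Theorem 9** Here $\nabla f(x)=x-b$. Fix $u\in(q,\gamma_0)$. Since $b$ is conditionally uniform on $\mathcal K_t$,

$$\mathbb P(\|x^t-b\|\le u^t\mid\mathcal F_t)\le\min\{1,u^{td}/V_t\}\le u^{t(d-2)}V_t^{-\beta}.$$

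Also $\mathbf 1\{\|g^t\|\le u^t\}\le u^{t(d-2)}\|g^t\|^{2-d}$. Lemma 15 therefore gives

$$\mathbb P\big(\|x^t-b\|\le u^t,\ \|g^t\|\le u^t\big)\le\chi^{d-2}\Lambda\,(u/\gamma_0)^{(2d-4)t}.$$

The right side is summable. By the Borel–Cantelli lemma, almost surely the two inequalities hold together only finitely often.

On the other hand, the ball compressor satisfies, on every path,

$$\|g^t-\nabla f(x^t)\|\le q\big(\|g^{t-1}-\nabla f(x^{t-1})\|+\|x^t-x^{t-1}\|\big).$$

Suppose $\limsup_t\|x^t-b\|^{1/t}<u$. Since $q<u$, this recursion gives $\limsup_t\|g^t\|^{1/t}<u$. Both inequalities then hold for all large $t$, which has probability zero. Letting $u$ increase to $\gamma_0$ along a sequence completes the proof. ∎
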